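# A Phase Transition in the Number of Replications for Wild Bootstrap Bandwidth Selection in Recursive Relative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In relative regression, the wild bootstrap resamples the denominator of the estimator as well as its numerator. We determine how the bandwidth it selects depends on the number $N_B$ of replications. We consider responses bounded away from zero and infinity with a bounded conditional density, finitely supported nonzero multipliers, and residuals from an oversmoothed pilot. The candidates use $1$ to $k_n$ neighbours, their weights have a limiting law, and $N_B/k_n\to\infty$. The outcome is governed by an explicit constant $\Lambda$. If $\Lambda<0$, the selected estimator is consistent however large $N_B$ is. If $\Lambda>0$, there is an explicit threshold $\beta_c$. While $\log N_B/k_n$ stays below $\beta_c$, the estimator is consistent, but the rule is forced to use at least about $\log N_B/\beta_c$ neighbours. Above $\beta_c$, and in particular for the exact bootstrap, the selected number of neighbours stays bounded and the estimator is inconsistent. With residuals of the form proposed by Slaoui (2019), every such response has $\Lambda>0$ once it is measured in small enough units.

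*Key words:* Bandwidth selection, Functional data analysis, Mean squared relative error, Random energy model, Stochastic approximation algorithm, Wild bootstrap.

*2010 MSC:* Primary: 62G08, 62G09. Secondary: 60F10, 62L20.

## 1. Introduction

Kernel methods are a standard tool for predicting a real response from a curve [10]. Their recursive versions suit data that arrive in a stream. For a positive response it is often natural to measure the error relative to the response itself.

Let $(\mathcal X_i,Y_i)_{i\le n}$ be independent and identically distributed, with $Y_i>0$ and $\mathcal X_i$ in a semi-normed space. Fix a curve $\chi$ and put $g_l=\mathrm E[Y^{-l}\mid\mathcal X=\chi]$. The predictor minimizing the mean squared relative error is $r=g_1/g_2$ [18]. Demongeot et al. [6] studied its kernel estimator. Slaoui [20] introduced the recursive estimator $\hat m_{n,1}/\hat m_{n,2}$, where $\hat m_{0,l}=0$ and

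$$\hat m_{i,l}=(1-\gamma_i)\hat m_{i-1,l}+\gamma_ih_i^{-1}K\Big(\frac{\|\mathcal X_i-\chi\|}{h_i}\Big)Y_i^{-l}.\tag{1}$$

To choose the bandwidth, [20] adapts the wild bootstrap of Ferraty et al. [8, 9]. The powers $Y_i^{-1}$ and $Y_i^{-2}$ are both perturbed, the ratio is recomputed, and its squared error is averaged over $N_B$ replications. This average is then minimized, in the data analysis of [20] over a grid of nearest-neighbour radii. The theoretical justification of the rule is left open there.

In ordinary kernel regression the denominator does not involve the responses, and more replications merely reduce the Monte Carlo error. Here the resampled denominator can come close to zero. Does it still help to increase $N_B$?

It is known that a bootstrap second moment can fail while the bootstrap distribution is consistent. Ghosh et al. [11] gave an early example. Gonçalves and White [12] gave sufficient conditions for consistency in linear regression, and Hahn and Liao [13] showed that the resulting inference is typically conservative. Liang and Ma [15] have recent examples caused by nearly singular resampled designs. To our knowledge, these works give neither an exact threshold nor the effect on a selected tuning parameter.

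The closeness of a randomly signed sum to zero is the subject of number partitioning, which behaves like a random energy model [1]. For independent summands, Lueker [16] obtained exponentially small gaps, and sharp results are known for targets that are small compared with the number of terms [3, 4]. We need the sharp exponent for a target proportional to the number of terms. Moreover, our summands and our target all depend on each other through the pilot.

Our first aim is to find the exponential growth rate of the bootstrap criterion, uniformly over the grid (Theorem 1). The second is to deduce the behaviour of the selected bandwidth and estimator (Theorem 2). The third is to locate the transition in concrete cases (Proposition 2). All three are carried out under Assumptions (A1)–(A4) below, which require bounded responses with a density, an oversmoothed pilot and discrete multipliers.

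Section 2 contains the assumptions and main results, Section 3 the applications, and Section 4 some conclusions. The proofs are in Appendix A.

## 2. Assumptions and main results

Fix a shape $1=\bar h_1\ge\bar h_2\ge\dots>0$, and consider the bandwidths $h_i=t\bar h_i$ with $t>0$. Let $K$ be positive on $[0,1]$ and zero elsewhere. In (1), observation $i$ has weight proportional to $w_iK(R_i/t)$, where

$$w_i=\gamma_i\bar h_i^{-1}\prod_{j=2}^i(1-\gamma_j)^{-1},\qquad R_i=\|\mathcal X_i-\chi\|/\bar h_i .$$

We suppose that $F(h)=\Pr(\|\mathcal X-\chi\|\le h)$ is continuous, vanishes at $0$ and is positive for $h>0$. Relabel the observations, with their $w_i$, in increasing order of $R_i$. The first $k_n$ are called *neighbours*. The $k$th candidate is $t=R_k$, and it gives

$$\hat r_k=\frac{\sum_{i\le k}W_{k,i}Y_i^{-1}}{\sum_{i\le k}W_{k,i}Y_i^{-2}},\qquad W_{k,i}\propto w_iK(R_i/R_k).$$

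The pilot is $\hat g_l(x)=\sum_js_j(x)Y_j^{-l}$, where the weights $s_j(x)\ge0$ sum to one and depend only on the covariates. Put $\mathcal X_0=\chi$, $\hat g=(\hat g_1,\hat g_2)$ and $\tilde r=\hat g_1(\chi)/\hat g_2(\chi)$. The bootstrap data are

$$Y_i^{*-l}=\hat g_l(\mathcal X_i)+\rho_l\big(Y_i,\hat g(\mathcal X_i)\big)V_i,\qquad l\in\{1,2\},$$

with independent multipliers $V_i$. We treat two forms of residual:

$$\text{(S)}\quad\rho_l(y,z)=y^{-l}(y-z_1/z_2),\qquad\qquad\text{(E)}\quad\rho_l(y,z)=y^{-l}-z_l .$$

Form (S) is that of [20], and (E) is a scale-equivariant alternative. We depart from [20] in two details. The residuals are computed from the pilot, as in [9], and the pilot weights are divided by their sum rather than by its unknown expectation.

Put

$$D_k=\sum_{i\le k}W_{k,i}Y_i^{*-2},\qquad U_k=\sum_{i\le k}W_{k,i}Y_i^{*-1}-\tilde rD_k .$$

The bootstrap error of the $k$th candidate is $U_k/D_k$. Writing $\mathrm E^*$ and $\Pr^*$ for expectation and probability given the data, the criterion and its linearization are

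$$C_k=\frac1{N_B}\sum_{J=1}^{N_B}\Big(\frac{U_k^{(J)}}{D_k^{(J)}}\Big)^2,\qquad\bar C_k=\frac{\mathrm E^*U_k^2}{(\mathrm E^*D_k)^2}.\tag{2}$$

We allow $N_B=\infty$, meaning $C_k=\mathrm E^*(U_k/D_k)^2$. A zero denominator gives the value $+\infty$.

Our assumptions are as follows.

**(A1)** $Y\in[y_0,y_1]\subset(0,\infty)$. The conditional densities $f(\cdot\mid x)$ are uniformly bounded, and $f(\cdot\mid x)\to f(\cdot\mid\chi)$ in $L^1$ as $x\to\chi$.

**(A2)** In probability,
$$\max_{0\le i\le k_n}\Big\{\|\mathcal X_i-\chi\|+k_n\max_js_j(\mathcal X_i)+\sum_js_j(\mathcal X_i)\min(1,\|\mathcal X_j-\chi\|)\Big\}\to0 .$$

**(A3)** The weights, normalized by a function of the covariates, lie in $(0,1]$. There is a random variable $\Omega\in(0,1]$ such that, for every $j_n\to\infty$, the Prokhorov distance between the empirical law of $(W_{k,i})_{i\le k}$ and the law of $\Omega$ tends to zero in probability, uniformly in $j_n\le k\le k_n$.

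**(A4)** The multipliers have mean $0$, variance $1$ and finite support $\mathbb V\subset\mathbb R\setminus\{0\}$, with probabilities $p_v$. Moreover, $k_n\to\infty$ and $N_B/k_n\to\infty$.

Assumption (A2) says that the pilot is local but uses many more observations than any candidate. Assumption (A4) covers Rademacher multipliers and the two-point law of Mammen [17], which is the one used in [20].

**Proposition 1** (Recursive weights). *Let $K\le1$ be continuous on $[0,1]$. Let the pilot be the recursion (1) with normalized weights and bandwidths $b_i=\tau_n\bar h_i$, where $\tau_n\to0$. Suppose that $k_n\to\infty$ and $k_n=o\big(nF(b_n\bar h_n/2)\big)$. Then (A2) and (A3) hold in each of the following cases.*

1. *$\gamma_i=\bar h_i/\sum_{j\le i}\bar h_j$ and $K=\mathbb 1_{[0,1]}$. Then $\Omega=1$.*
2. *$\bar h_i=i^{-a}$, $F$ varies regularly at zero with index $d>0$, $0\le ad<1$, and $(w_i)$ is nondecreasing and regularly varying with index $\kappa\ge0$. Then $\Omega=T^\kappa K(S)$, where $T$ and $S$ are independent with distribution functions $x^{1-ad}$ and $x^d$ on $[0,1]$.*

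The first case uses a variance-minimizing stepsize of [20] and allows exponentially small $F$. The second includes $\gamma_i=1/i$, for which $\kappa=a$.

From now on, $Y$ without an index has density $f(\cdot\mid\chi)$ and is independent of $\Omega$, and $\rho_l(y)=\rho_l(y,(g_1,g_2))$. For $v\in\mathbb V$, $s\in(0,1]$ and $\beta\ge0$, define

$$Z_v=\Omega\{g_2+\rho_2(Y)v\},\qquad\Psi(s)=\inf_{\theta\in\mathbb R}\mathrm E\log\sum_{v}p_v^s\,e^{-\theta Z_v},$$

$$\Lambda=2\Psi(1/2),\qquad\Gamma(\beta)=\min_{1/2\le s\le1}\{2\Psi(s)+(2s-1)\beta\},\qquad\Gamma(\infty)=\Lambda .$$

Put $\ell=\max_v\log(1/p_v)$. The function $\Psi$ is either identically $-\infty$, or finite and $\ell$-Lipschitz. In the latter case $\Gamma$ is nondecreasing, concave, $1$-Lipschitz, and equal to $\Lambda$ on $[\ell,\infty]$. Also $\Gamma(0)\le2\Psi(1)<0$, because $\sum_vp_v\mathrm EZ_v>0$. When $\Lambda>0$, the function $\Gamma$ therefore has a unique zero, namely

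$$\beta_c=\sup_{1/2<s\le1}\frac{-2\Psi(s)}{2s-1}\in(0,\infty).$$

**Theorem 1** (Growth of the criterion). *Let (A1)–(A4) hold, with residuals (S) or (E), and let $j_n\to\infty$. The following statements hold in probability, uniformly in $j_n\le k\le k_n$.*

1. $k^{-1}\log^+C_k-\max\{\Gamma(k^{-1}\log N_B),0\}\to0$.
2. *$\bar C_k\to0$ and $C_k\ge(1-o(1))\bar C_k$.*
3. *If $\beta\in[0,\infty]$ and $\Gamma(\beta)<0$, then $C_k/\bar C_k\to1$ over those $k$ with $\log N_B\le\beta k$.*

**Example 1** (Rademacher multipliers). Let $I=\sup_\theta\{\theta g_2\mathrm E\Omega-\mathrm E\log\cosh(\theta\Omega\rho_2(Y))\}$. Then

$$\Lambda=\log2-2I,\qquad\Gamma(\beta)=\min(\beta,\log2)-2I,$$

and $\beta_c=2I$ when $\Lambda>0$. Heuristically, about $2^ke^{-Ik}$ sign patterns give a denominator of order one, and the best of them gives one of order $2^{-k}e^{Ik}$. That pattern has probability $2^{-k}$ and contributes $2^ke^{-2Ik}$ to the exact criterion. Such patterns are too rare to affect a distributional statement like Theorem 2 of [20].

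### 2.1. Bandwidth selection

Let $k^*$ minimize $C_k$ over $1\le k\le k_n$. Put $k_B=0$ if $\Lambda<0$, and $k_B=\log N_B/\beta_c$ if $\Lambda>0$.

**Theorem 2** (Behaviour of the selector). *Let (A1)–(A4) hold, with residuals (S) or (E), and suppose that $\Lambda\ne0$.*

1. *If $\limsup k_B/k_n<1$, then $k^*\to\infty$ and $\hat r_{k^*}\to r$ in probability. For every small $\varepsilon>0$,*
$$\Pr\{k^*\ge(1-\varepsilon)k_B\}\to1,\qquad\bar C_{k^*}\le(1+o_{\Pr}(1))\min_{(1+\varepsilon)k_B\le k\le k_n}\bar C_k .$$
2. *If $\liminf k_B/k_n>1$, then $k^*=O_{\Pr}(1)$ and*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Pr\big(|\hat r_{k^*}-r|\le\varepsilon\big)=0 .$$

When $\Lambda>0$, the replications thus impose a floor $k_B$ on the number of neighbours, even if the linearized criterion prefers fewer. Increasing $N_B$ raises the floor until it passes the end of the grid. The selector then collapses to the other end.

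A polynomial number of replications can be enough to cause the collapse. If $\Lambda>0$, $N_B=n$ and $k_n\sim c\log n$, the selected estimator is consistent for $c>1/\beta_c$ and inconsistent for $c<1/\beta_c$.

*Computational cost.* The linearized criterion needs no simulation, since $U_k$ and $D_k$ are affine in the multipliers. Using it amounts to holding the denominator fixed, as in the score bootstrap of Kline and Santos [14]. The proof of Theorem 2 shows that its minimizer gives a consistent estimator whatever the value of $\Lambda$.

## 3. Applications

Both signs of $\Lambda$ occur for ordinary response laws.

**Proposition 2.** *Let (A1), (A3) and (A4) hold.*

1. *For residuals (S), there is $\lambda_c\in(0,\infty)$ such that the responses $\lambda Y_i$ give $\Lambda<0$ for $\lambda<\lambda_c$ and $\Lambda>0$ for $\lambda>\lambda_c$.*
2. *For residuals (E) and Mammen's multipliers, put $c_Y=\frac12\mathrm E|Y^{-2}/g_2-1|$. Whatever the law of $\Omega$, we have $\Lambda<0$ if $c_Y\le1/\sqrt5$, and $\Lambda>0$ if $c_Y\ge0.64$.*

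Each $\hat r_k$ is scale equivariant. Yet by Part 1, a change of units alone can make the estimator selected by the exact bootstrap with residuals (S) inconsistent.

Part 2 shows that equivariant residuals do not remove the transition. If $Y$ is uniform on $[y_0,y_1]$, then $c_Y=(\sqrt{y_1}-\sqrt{y_0})/(\sqrt{y_1}+\sqrt{y_0})$. Hence $\Lambda<0$ when $y_1/y_0\le6$, and $\Lambda>0$ when $y_1/y_0\ge21$. The failure therefore concerns responses with a wide relative range, for which relative error is a natural loss.

## 4. Conclusion

Under (A1)–(A4), the number of replications acts as a smoothing parameter whenever $\Lambda>0$, and too many replications destroy consistency. Holding the bootstrap denominator fixed avoids this.

We have not treated the critical cases $\Lambda=0$ and $k_B/k_n\to1$, unbounded responses, or residuals computed at the candidate bandwidth. Whether $\bar C_k$ estimates the true mean squared error is a separate question, which our results do not need.

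## A. Proofs

Fix $j_n\to\infty$ with $j_n\le k_n$. A statement holds *w.h.p.* if, with probability tending to one, it holds for all $k\in[j_n,k_n]$ at once. Failure probabilities $O(k^{-2})$ are sufficient for this. Constants $c,C>0$ do not depend on $n$ or $k$.

### A.1. Proof of Proposition 1

In this subsection we use the original labels and take $W_{k,i}=(w_i/w_n)K(R_i/R_{(k)})$. In Case 1, $w_i\equiv1$, so (A3) is immediate.

Every observation within $b_n\bar h_n/2$ of $\chi$ has $R_i\le b_n/2$, and the expected number of these is of larger order than $k_n$. With probability tending to one, all neighbours therefore lie within $b_n/2$ of $\chi$.

The pilot at a neighbour, or at $\chi$, then gives weight at least $cw_n$ to every $j\ge n/2$ with $\|\mathcal X_j-\chi\|\le b_n/2$. The number of such $j$ is of larger order than $k_n$, and no weight exceeds $w_n$. The pilot uses no curve farther than $2\tau_n$ from $\chi$. This proves (A2).

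In Case 2, let $N(x,t)=\#\{i\le xn:R_i\le t\}$, with mean $M(x,t)=\sum_{i\le xn}F(ti^{-a})$. The uniform convergence theorem and Potter's bounds [2, Theorems 1.5.2 and 1.5.6] give, for $x,u\in(0,1]$,

$$M(x,ut)/M(1,t)\to x^{1-ad}u^d\quad\text{uniformly in }t\le b_n/2 .$$

For small $\varepsilon>0$, choose $t_m$ with $M(1,t_m)=(1+\varepsilon)^m\in[j_n/4,4k_n]$. Since $\sum_m(1+\varepsilon)^{-m}=O(1/j_n)$, Chebyshev's inequality shows that $N(x,ut_m)/(1+\varepsilon)^m\to x^{1-ad}u^d$ in probability, uniformly in $m$.

Place $R_{(k)}$ between consecutive $t_m$, use monotonicity in $t$, and let $\varepsilon\downarrow0$. It follows that the empirical law of $(i/n,R_i/R_{(k)})$ over the first $k$ neighbours tends to that of $(T,S)$, uniformly in $k$. Regular variation of $(w_i)$ and continuity of $K$ give (A3). ∎

### A.2. Conditioning and density bounds

We suppress the index $k$ from $W_{k,i}$, $U_k$ and $D_k$. For $v\in\mathbb V^k$, write $U(v)$ and $D(v)$ for the values at $V=v$, and put $p(v)=\prod_ip_{v_i}$. Let

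$$d_i=W_i\,\rho_2(Y_i,\hat g(\mathcal X_i)),\qquad\rho_0=\rho_1-r\rho_2 .$$

There is a constant $d_*$ with $|d_i|\le d_*$, and $|U|,|D|\le Ck$.

Hoeffding's inequality, (A1) and (A2) give $\max_{0\le i\le k_n}|\hat g(\mathcal X_i)-(g_1,g_2)|\to0$ in probability. Changing all of $Y_1,\dots,Y_{k_n}$ changes this maximum by $o_{\Pr}(1)$.

Now condition on all the covariates and on the responses of the non-neighbours. Outside an event of vanishing probability, the following hold for some $\delta_n\to0$. The variables $Y_1,\dots,Y_{k_n}$ are independent, with bounded densities within $\delta_n$ of $f(\cdot\mid\chi)$ in $L^1$. For *all* their possible values,

$$|\hat g(\mathcal X_i)-(g_1,g_2)|\le\delta_n,\qquad|\partial\hat g(\mathcal X_i)/\partial Y_j|\le\delta_n/k_n\qquad(0\le i\le k_n,\ 1\le j\le k_n).\tag{3}$$

We work under this conditioning. By Hoeffding's inequality and (A3), for every continuous $\varphi$,

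$$k^{-1}\sum_{i\le k}\varphi(W_i,Y_i)\to\mathrm E\varphi(\Omega,Y)\quad\text{in probability, uniformly in }k.\tag{4}$$

Fix $w_*>0$ with $\Pr(\Omega>w_*)>1/2$, and call $i$ *heavy* if $W_i\ge w_*$. We may assume that at least $k/2$ indices are heavy. For $0<\delta\le w_*$, call $i$ *good* if $W_i\ge\delta$ and $|\rho_2'(Y_i)|\ge\delta$. The derivative $\rho_2'(y)$ equals $(2r-y)/y^3$ for (S) and $-2/y^3$ for (E). So the second condition defines at most two intervals, on each of which $\rho_2'$ has constant sign.

**Lemma 1.** *For large $n$, the following hold, with constants depending on $\delta$.*

1. *For $J\subset\{1,\dots,k\}$, the law of $(d_i)_{i\in J}$, restricted to the event that all of $J$ is good, has density at most $C^{|J|}$.*
2. *Let $v_j\ne v_j'$. Given all responses except $Y_j$, the law of $\sum_id_i(v_i-v_i')$, restricted to the event that $j$ is good, has density at most $C$.*
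3. *There are disjoint intervals $\mathcal Y,\mathcal Y'$ of positive $f(\cdot\mid\chi)$-mass with the following property. For heavy $j\ne j'$, given the other responses, the law of $(U(v),D(v))$ restricted to $\{Y_j\in\mathcal Y,\ Y_{j'}\in\mathcal Y'\}$ has density at most $C$.*

*Proof.* By (3),

$$\partial d_i/\partial Y_j=\mathbb 1_{\{i=j\}}W_i\{\rho_2'(Y_i)+O(\delta_n)\}+O(\delta_n/k_n).$$

Fix the responses outside $J$. The event in Part 1 is a union of at most $2^{|J|}$ boxes. On each box, the Jacobian matrix has diagonal entries of fixed signs and modulus at least $\delta^2/2$, and its off-diagonal absolute row sums are $o(1)$. Its averages along segments are therefore invertible, so the map is injective on the box. By Gershgorin's theorem, the determinant has modulus at least $(\delta^2/4)^{|J|}$. This proves Part 1.

In Part 2, the derivative in $Y_j$ is $W_j\rho_2'(Y_j)(v_j-v_j')+o(1)$, which gives the claim.

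For Part 3, note that

$$\partial(U,D)/\partial Y_j=W_jv_j\big(\rho_0'(Y_j),\rho_2'(Y_j)\big)+O(\delta_n).$$

For both forms of residual, $\rho_1'\neq0$ and $\rho_2'(y)/\rho_1'(y)$ equals $2/y$ plus a constant. Hence the vectors $(\rho_0',\rho_2')$ at two distinct points of the support are linearly independent. Take for $\mathcal Y,\mathcal Y'$ small neighbourhoods of two such points. After its columns are divided by $W_jv_j$ and $W_{j'}v_{j'}$, the Jacobian matrix is uniformly close to a fixed invertible matrix. This gives injectivity and a determinant bounded away from zero. ∎

### A.3. An upper bound near the pole

Put $\mathcal N=\{v:|D(v)|\le\varepsilon_0k\}$.

**Lemma 2.** *Let $s\in(0,1]$, let $\psi>\Psi(s)$ be real, and let $\varepsilon_0$ be small enough. For any nonrandom functions $\varphi_k\ge0$, w.h.p.,*

$$\sum_{v\in\mathcal N}p(v)^s\varphi_k(U(v),D(v))\le e^{\psi k}\int_{[-Ck,Ck]^2}\varphi_k .$$

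*Proof.* Choose $\theta$ with $\psi_0=\mathrm E\log\sum_vp_v^se^{-\theta Z_v}<\psi$. Define probability laws on $\mathbb V$ by

$$q_i(v)=\Xi_i^{-1}p_v^s\exp[-\theta W_i\{g_2+\rho_2(Y_i)v\}].\tag{5}$$

Each $q_i$ depends on the responses only through $Y_i$. By (3) and (4), w.h.p. every $v\in\mathcal N$ satisfies

$$p(v)^s\le e^{2|\theta|\varepsilon_0k}\prod_i\Xi_i\,q_i(v_i)\le e^{(\psi+\psi_0)k/2}\prod_iq_i(v_i),$$

provided that $\varepsilon_0$ is small.

Let $A_{jj'}$ be the event in Lemma 1(3). Bound $q_jq_{j'}$ by one and integrate first in $Y_j,Y_{j'}$. This gives

$$\mathrm E\Big[\mathbb 1_{A_{jj'}}\sum_v\prod_iq_i(v_i)\,\varphi_k(U(v),D(v))\Big]\le C\int\varphi_k .$$

W.h.p. $A_{jj'}$ occurs for some heavy pair. Summing over pairs and applying Markov's inequality bounds the inner sum by $k^4\int\varphi_k$ w.h.p. ∎

### A.4. A lower bound near the pole

Let $z_*=\mathrm E\min_vZ_v$. The minimizing $v$ is almost surely unique. Letting $\theta\to\infty$ in the definition of $\Psi$ therefore shows that

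$$z_*\ge0\quad\Longrightarrow\quad\Lambda<0.\tag{6}$$

Suppose now that $\Lambda>0$, so that $z_*<0<\mathrm E\max_vZ_v$. The function minimized in $\Psi(s)$ is smooth, strictly convex and coercive in $\theta$. Its minimizer $\theta_s$ is therefore smooth in $s$. Let $q(v)\propto p_v^se^{-\theta_sZ_v}$ be the corresponding random law on $\mathbb V$, and put

$$H=-\mathrm E\sum_vq(v)\log q(v),\qquad G=-\mathrm E\sum_vq(v)\log p_v\ge H .$$

Then

$$\mathrm E\sum_vq(v)Z_v=0,\qquad\Psi(s)=H-sG,\qquad\Psi'(s)=-G.\tag{7}$$

**Lemma 3.** *Let $\Lambda>0$, $s\in[1/2,1]$, $0<u<H$ and $\varepsilon>0$. Then w.h.p.*

$$\Pr{}^*\big(|D|\le2e^{-uk}\big)\ge e^{-k(u+G-H+3\varepsilon)}.$$

The $L^2$ estimate in Step 1 is in the spirit of [19]. The use of spare summands in Step 4 goes back to [7]; see also [5].

*Proof.* Put $\eta=e^{-uk}$. Let $v_\pm$ be the extreme points of $\mathbb V$, let $\bar v$ be their midpoint, and put $\Delta=v_+-v_-$. Take $q_i$ from (5) with $\theta=\theta_s$, and let $m_i$ be its mean. The constants $c_0,C_0$ below do not depend on the small parameter $\lambda$ that we now introduce. We have $q_i(v)\ge c_0$, and (3), (4) and (7) give

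$$\sum_i\{W_i\hat g_2(\mathcal X_i)+d_im_i\}=o(k).\tag{8}$$

Without looking at the responses, choose disjoint sets $J_2,J_3,J_4$ of heavy indices, with $|J_2|=|J_3|=\lfloor\lambda^2k\rfloor$ and $|J_4|=\lfloor\lambda k\rfloor$. Let $J_1$ contain all other indices. A prime denotes the subset of good indices.

Choose $\delta$ so small that w.h.p. at most $\lambda^2k$ indices are not good, and $|J_2'|,|J_3'|\ge\lambda^2k/2$. By Hoeffding's inequality, also $\sum_{J_4}|d_i|\ge c_0\lambda k$ w.h.p.

*Step 1: the main block is spread out.* On $\mathbb V^{J_1'}$, let $Q=\bigotimes q_i$ and $\xi(v)=\sum_{J_1'}d_iv_i$. Let $\bar\xi$ be the $Q$-mean of $\xi$. Let $\mathcal T$ consist of the $v$ satisfying

$$Q(v)\le\eta,\qquad\prod_{J_1'}p_{v_i}\ge Q(v)e^{-k(G-H+\varepsilon)},\qquad|\xi(v)-\bar\xi|\le\lambda^2k .$$

The set $J_1'$ omits at most $4\lambda k$ indices. For small $\lambda$, (4) and Chebyshev's inequality under $Q$ give $Q(\mathcal T)\ge1/2$ w.h.p.

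Let $\nu_1=\sum_{v\in\mathcal T}Q(v)\delta_{\xi(v)}$, and let $\phi$ be the uniform density on $[-\eta,\eta]$. Then

$$\|\nu_1*\phi\|_2^2\le1+\frac1{2\eta}\sum_{v\ne v'}Q(v)Q(v')\mathbb 1\{|\xi(v)-\xi(v')|\le2\eta\}.$$

To take expectations, extend $Q$ to $\mathbb V^{J_1}$ by using the point mass at $v_-$ for indices that are not good. Group the pairs by their first differing coordinate $j$. The $j$th factor of $Q(v)Q(v')$ is at most $\mathbb 1\{j\text{ good}\}$, and the other factors do not depend on $Y_j$. By Lemma 1(2), the last term has expectation at most $Ck$. Hence $\|\nu_1*\phi\|_2^2\le k^4$ w.h.p.

There is an integer $x_0$ with $|x_0-\bar\xi|\le\lambda^2k+1$ and $\nu_1([x_0-1,x_0+1])\ge c/k$. Replace $\nu_1$ by its restriction to this interval. This does not increase the $L^2$ norm.

*Step 2: Fourier decay.* Let $\nu_2$ be the law of $\sum_{J_2'}d_i(v_i-\bar v)$ when the $v_i$ are independent and uniform on $\{v_-,v_+\}$. Thus $\hat\nu_2(t)=\prod_{J_2'}\cos(t\Delta d_i/2)$. Put $R=2\Delta d_*+1$ and $t_0=1/(R+1)$. We claim that, for some $c_1>0$, w.h.p.

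$$|\hat\nu_2(t)|\le e^{-c_1k}\qquad(t_0\le|t|\le\eta^{-3}).\tag{9}$$

As $b\to\infty$,

$$\sigma_b=\sup_{|t|\ge t_0}\int_{-d_*}^{d_*}|\cos(t\Delta x/2)|^b\,dx\to0 .$$

Take $c_1=1/b$ with $b\ge1$ large. For fixed $t$ and fixed $J$ with $|J|\ge\lambda^2k/2$, Markov's inequality and Lemma 1(1) give

$$\Pr\big(J_2'=J,\ |\hat\nu_2(t)|>e^{-c_1k}/2\big)\le2^be^k(C\sigma_b)^{\lambda^2k/2}.$$

There are at most $2^k$ sets $J$. Since $\hat\nu_2$ is $Ck$-Lipschitz, it suffices to consider $Ck\,e^{(3u+1)k}$ values of $t$. For large $b$, the union bound proves (9).

*Step 3: most targets are reached.* Let $\zeta=\nu_1*\nu_2*\phi$. Its low-frequency part is

$$\zeta_0(x)=\frac1{2\pi}\int\nu_1(dx')\int_{-t_0}^{t_0}\hat\nu_2(t)\hat\phi(t)\cos\{t(x-x')\}\,dt .$$

For $|x-x_0|\le R$, every factor in the inner integral is positive, and their product is bounded below on $|t|\le ck^{-1/2}$. Hence $\zeta_0(x)\ge ck^{-3/2}$.

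By Plancherel's theorem, (9) and $|\hat\phi(t)|\le1/(\eta|t|)$,

$$\|\zeta-\zeta_0\|_2^2\le k^4e^{-2c_1k}+\eta .$$

Thus $\zeta\ge k^{-2}$ on $[x_0-R,x_0+R]$, outside a set of measure at most $e^{-c_2k}$.

Put $S=\sum_{J_1'}d_iV_i+\sum_{J_2'}d_i(V_i-\bar v)$. By the definition of $\mathcal T$,

$$\Pr{}^*(|S-x|\le\eta)\ge2\eta\,\zeta(x)\,e^{-k(G-H+\varepsilon)}e^{-\ell\lambda^2k}.$$

For small $\lambda$, the set

$$\mathcal B=\big\{x:|x-x_0|\le R,\ \Pr{}^*(|S-x|\le\eta)<\eta e^{-k(G-H+2\varepsilon)}\big\}$$

therefore has measure at most $e^{-c_2k}$ w.h.p. This set is determined by $x_0$, $J_1'$, $J_2'$ and the $d_i$ with $i\in J_1'\cup J_2'$. In particular, its definition does not involve $Q$.

*Step 4: every target is reached.* Fix possible values of $x_0,J_1',J_2',J_3'$, and fix $x'\in\eta\mathbb Z$ with $|x'-x_0|\le\Delta d_*+1$. Consider the event that these are the good sets, that $|\mathcal B|\le e^{-c_2k}$, and that $x'-\Delta d_i\in\mathcal B$ for all $i\in J_3'$. Apply Lemma 1(1) to $J_1'\cup J_2'\cup J_3'$, and integrate first over $(d_i)_{i\in J_3'}$. The event has probability at most

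$$C^k(e^{-c_2k}/\Delta)^{\lambda^2k/2}\le e^{-ck^2}.$$

There are only $e^{O(k)}$ choices of the fixed quantities. So w.h.p., for each such $x'$, some $i\in J_3'$ has $x'-\Delta d_i\notin\mathcal B$.

*Step 5: steering.* Give the value $v_-$ to all multipliers outside $J_1'\cup J_2'\cup J_4$. For any choice of $(v_i)_{i\in J_4}$ we then have $D=S-x$, where, by (8),

$$\Big|x_0-x-\sum_{J_4}d_i(v_i-m_i)\Big|\le C_0\lambda^2k .$$

Since $q_i\ge c_0$, the sum over $J_4$ can be made at most $-c_0^2\Delta\lambda k$, and also at least $c_0^2\Delta\lambda k$. Changing one multiplier moves it by at most $\Delta d_*$. For small $\lambda$, we can therefore arrange that $|x-x_0|\le\Delta d_*$.

Take $x'\in\eta\mathbb Z$ within $\eta$ of $x$, and switch the multiplier supplied by Step 4 to $v_+$. Now $|D|\le2\eta$ whenever $|S-(x'-\Delta d_i)|\le\eta$. By the definition of $\mathcal B$, the latter event has probability at least $\eta e^{-k(G-H+2\varepsilon)}$. The prescribed multipliers are independent of $S$, and they take their values with probability at least $e^{-4\ell\lambda k}\ge e^{-\varepsilon k}$. ∎

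### A.5. Proof of Theorem 1

Let $\hat p(v)$ be the frequency of $v$ among the replications, with $\hat p=p$ if $N_B=\infty$. Let $P_k=\sum_{v\in\mathcal N}\hat p(v)\{U(v)/D(v)\}^2$ be the contribution of $\mathcal N$ to $C_k$.

*Upper bound.* Let $0<\alpha<1/2$ and $\alpha\le s\le1$. For finite $N_B$, the count $N_B\hat p(v)$ is an integer, so Jensen's inequality gives $\mathrm E^*\hat p(v)^\alpha\le N_B^{s-\alpha}p(v)^s$. For $s=\alpha$, the bound $p(v)^\alpha$ also holds when $N_B=\infty$.

Use subadditivity of $x\mapsto x^\alpha$, and apply Lemma 2 to $\varphi_k(x,y)=|x/y|^{2\alpha}$, whose integral is $O(k^2)$. Markov's inequality over the replications then gives, for any $\psi>\Psi(s)$,

$$P_k^\alpha\le Ck^4N_B^{s-\alpha}e^{\psi k}\quad\text{w.h.p.}$$

For $\beta\le\ell$, take the $s$ that attains $\Gamma(\beta)$. For $\beta>\ell$, take $s=\alpha$. Choosing $\alpha$ close to $1/2$, we obtain for every real $\gamma>\Gamma(\beta)$ and all small $\varepsilon_0$ that

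$$P_k\le e^{\gamma k}\quad\text{w.h.p., for those }k\text{ with }\log N_B\le\beta k.\tag{10}$$

*Lower bound.* Let $\beta<\infty$ with $\Gamma(\beta)>0$, and let $s$ attain $\Gamma(\beta)$. By (7), either $s<1$, $G\le\beta$ and $(2s-1)(\beta-G)=0$, or $s=1$ and $G\ge\beta$. Put $\pi=\min(\beta,G)$ and $u_*=\pi-G+H$. In both cases,

$$0<u_*\le H,\qquad\Gamma(\beta)=2u_*-\pi,\qquad\Psi(s)=u_*-s\pi .$$

Take $u=u_*-\sigma$ with $\sigma>0$ small. By Lemma 3, w.h.p.

$$\Pr{}^*(|D|\le2e^{-uk})\ge e^{-k(\pi-\sigma/2)}.$$

Lemma 2, applied to an indicator with $\psi=\Psi(s)+\sigma/2$, gives

$$\Pr{}^*\big(|D|\le2e^{-uk},\ |U|\le e^{-2\sigma k}\big)^s\le8e^{-k(s\pi+\sigma/2)}.$$

So the set $\mathcal S=\{|D|\le2e^{-uk},\ |U|>e^{-2\sigma k}\}$ has bootstrap probability at least $e^{-k(\pi-\sigma/2)}/2$.

If $\log N_B\ge\beta k$, the expected number of replications in $\mathcal S$ is at least $e^{\sigma k/2}/2$. Chebyshev's inequality gives $\hat p(\mathcal S)\ge\Pr^*(\mathcal S)/2$ w.h.p. On $\mathcal S$ we have $(U/D)^2\ge e^{2k(u_*-3\sigma)}/4$. Hence

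$$C_k\ge e^{k(\Gamma(\beta)-6\sigma)}\quad\text{w.h.p., for those }k\text{ with }\log N_B\ge\beta k.\tag{11}$$

Outside $\mathcal N$ the ratio $U/D$ is bounded. Part 1 follows from (10) and (11), applied on a fine finite grid of values of $\beta$ in $[0,\ell]\cup\{\infty\}$.

*The regular part.* By (3) and (4), w.h.p. $\mathrm E^*D\asymp k$, $\mathrm E^*U=o(k)$ and $\mathrm{var}^*U\asymp k$. Thus $c/k\le\bar C_k=o(1)$.

The summands of $U$ are bounded, so $\mathrm E^*U^4\le C(\mathrm E^*U^2)^2$. By Chebyshev's inequality and $k_n/N_B\to0$, the average of $U^2$ over the replications is $(1+o(1))\mathrm E^*U^2$, uniformly in $k$.

By Hoeffding's and Markov's inequalities, w.h.p. the fraction of replications with $|D-\mathrm E^*D|>k^{3/4}$ is at most $k^2e^{-c\sqrt k}$. These replications contribute $o(1)$ to the average of $U^2$ and $o(1/k)$ to $C_k-P_k$. For small $\varepsilon_0$, the others lie outside $\mathcal N$ and have $D=(1+o(1))\mathrm E^*D$. Therefore

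$$C_k-P_k=(1+o(1))\bar C_k .$$

Part 2 follows because $P_k\ge0$. Part 3 follows from (10) with $\gamma<0$. ∎

### A.6. Proof of Theorem 2

We first record three facts for fixed $k$. They use that a nonconstant rational function of a variable with bounded density falls in a short interval with uniformly small probability. Let $i_0\le k$ be an index of largest weight.

(a) *Both $C_k$ and $\bar C_k$ are bounded away from zero in probability.* We have $|D|\le CkW_{i_0}$ and $\mathrm E^*U^2\ge W_{i_0}^2\{\rho_0(Y_{i_0})+o(1)\}^2$. Moreover, $\hat p\ge p/2$ on the finite set $\mathbb V^k$ with probability tending to one.

(b) *$C_1=O_{\Pr}(1)$.* Indeed, $D(v)/W_1=g_2+\rho_2(Y_1)v+o(1)$, and $U(v)/W_1$ is bounded.

(c) *$|\hat r_k-r|$ is bounded away from zero in probability.* Given the other responses, the event $|\hat r_k-r|\le\varepsilon$ confines $Y_{i_0}^{-1}-rY_{i_0}^{-2}$ to an interval of length $Ck\varepsilon$.

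*Part 1.* Theorem 1 gives $C_{k_n}\to0$ and $\bar C_{k_n}\to0$. By (a), $k^*\to\infty$ in probability. The same holds for the minimizer $k'$ of $\bar C_k$ over $(1+\varepsilon)k_B\le k\le k_n$.

Choose $j_n\to\infty$ so slowly that $k^*,k'\ge j_n$ with probability tending to one. By (4), $\hat r_k\to r$ uniformly in $j_n\le k\le k_n$, which proves consistency.

By (11), w.h.p. $C_k\ge1$ for all $k\in[j_n,(1-\varepsilon)k_B]$, so $k^*$ is not in this range. Finally, Parts 2 and 3 of Theorem 1 give

$$(1-o(1))\bar C_{k^*}\le C_{k^*}\le C_{k'}\le(1+o(1))\bar C_{k'} .$$

*Part 2.* For large $n$ there is a fixed $\beta>\beta_c$ with $\log N_B\ge\beta k$ for every $k\le k_n$. By (11), $\min_{j_n\le k\le k_n}C_k\to\infty$ in probability. Together with (b), this gives $\Pr(k^*\ge j_n)\to0$ for every sequence $j_n\to\infty$. Hence $k^*$ is bounded in probability. Fact (c) and a finite union bound complete the proof. ∎

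### A.7. Proof of Proposition 2

Let $\Phi(\theta)=\mathrm E\log\sum_vp_v^{1/2}e^{-\theta\Omega\rho_2(Y)v}$. This function is convex, and $\Phi(0)>0$. For both forms of residual $\mathrm E\rho_2(Y)=0$, so $\Phi'(0)=0$. Hence

$$\Lambda=2\inf_{\theta\ge0}\{\Phi(\theta)-\theta g_2\mathrm E\Omega\}.\tag{12}$$

Since $\Phi\ge\Phi(0)$ and $\Phi$ grows linearly, $c_*=\inf_{\theta>0}\Phi(\theta)/\theta$ is positive and finite. By (12), $\Lambda>0$ if $g_2\mathrm E\Omega<c_*$, and $\Lambda<0$ if $g_2\mathrm E\Omega>c_*$.

For (S), replacing $Y$ by $\lambda Y$ divides $\rho_2$ by $\lambda$ and $g_2$ by $\lambda^2$. Part 1 follows with $\lambda_c=g_2\mathrm E\Omega/c_*$.

Mammen's law has $v_\pm=(1\pm\sqrt5)/2$ and $p_\pm=(5\mp\sqrt5)/10$. For (E), we find $z_*=g_2\mathrm E\Omega\,(1-\sqrt5c_Y)$. The first claim of Part 2 follows from (6).

For the second claim, let $q$ be the point mass at $v_-$ when $Y^{-2}>g_2$. Otherwise let $q(v_+)=0.7$. If $c_Y\ge0.64$, then

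$$\mathrm E\sum_vq(v)Z_v=g_2\mathrm E\Omega\,(1-0.7\sqrt5\,c_Y)<0,\qquad\Pr(Y^{-2}>g_2)\le1-c_Y\le0.36 .$$

The quantity $\sum_vq(v)\log\{p_v^{1/2}/q(v)\}$ exceeds $-0.162$ in the first case and $0.112$ in the second. By Jensen's inequality, for every $\theta\ge0$,

$$\mathrm E\log\sum_vp_v^{1/2}e^{-\theta Z_v}\ge0.64\times0.112-0.36\times0.162>0 .$$

By (12), $\Lambda>0$. ∎
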